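\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{\textbf{Sign and ternary measurements for non-convex block-sparse compressed sensing: universality and its exact limit}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~We study how many random sign or ternary measurements mixed $l_2/l_p$ minimization needs to recover all signals having $s$ active blocks out of $M$. To leading order, the answer is the larger of two numbers: the number needed with Gaussian measurements, and $4s\log(eM/s)/\log s$. This holds uniformly over $0\le p\le1$, for linear and sublinear sparsity, under a mild growth condition on $M$ and the block length. In particular, for every fixed $p>0$ these matrices have the same strong phase transition as Gaussian matrices. To our knowledge this is new even for $l_1$ minimization. For $p\to0$ we find the threshold in closed form. For very sparse signals, universality breaks down at $p\log s=4\Omega=2.268\ldots$, where $\Omega e^{\Omega}=1$.

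{\bf Keywords.}~~Compressed sensing; block sparsity; mixed $l_2/l_p$ minimization; Bernoulli matrix; phase transition; universality.
\end{quote}

\section{Introduction}

Signals whose nonzero entries come in groups arise in multi-band sampling, color imaging and regression with grouped variables. In the basic model one observes
\[
y=\Phi x,\qquad \Phi\in\R^{n\times N},\quad n<N,
\]
where $N=Md$ and $x$ consists of blocks $x[1],\dots,x[M]\in\R^d$. The signal is block $s$-sparse if at most $s$ blocks are nonzero. For $0\le p\le1$, mixed $l_2/l_p$ minimization is the program
\begin{equation}\label{prog}
\min_{\tilde x\in\R^N}\ \sum_{i=1}^M\|\tilde x[i]\|_2^p\quad\mbox{s.t.}\quad\Phi\tilde x=y,
\end{equation}
with $0^0=0$. It is convex only for $p=1$, a case analyzed through the block restricted isometry property (block RIP) by Eldar and Mishali \cite{EM}.

\begin{definition}
The matrix $\Phi$ \emph{succeeds at order $s$} if every block $s$-sparse $x$ is the unique solution of (\ref{prog}) with $y=\Phi x$. Otherwise it \emph{fails}. The \emph{strong threshold} $s^*(\Phi,p)$ is the largest order at which $\Phi$ succeeds.
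\end{definition}

The purpose of taking $p<1$ is to save measurements. For Gaussian matrices and $d=1$, Chartrand and Staneva \cite{CS} showed that the coefficient of $s\log(N/s)$ in the number of measurements vanishes as $p\to0$, and Wang, Wang and Xu \cite{WWX} treated blocks. Foucart, Pajor, Rauhut and Ullrich \cite{FPRU} proved that every matrix needs at least of order $ps\log(N/s)$ rows. Bounds on Gaussian thresholds are given in \cite{WXT} and, for blocks with $p=1$, in \cite{Sto}.

Huang, Liu, Hou and Wang \cite{HLHW} found a high-order block RIP condition for (\ref{prog}) and deduced a single measurement bound for Gaussian, sign and ternary matrices. This raises the question of whether these ensembles really perform equally well. The RIP cannot settle it, since it already costs of order $s\log(M/s)$ rows, however small $p$ is. The Gaussian arguments do not settle it either, because they rely on the continuity of the entries.

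For $l_1$ minimization, Donoho and Tanner \cite{DT} observed experimentally that the phase transition is the same for many distributions of the entries. Bayati, Lelarge and Montanari \cite{BLM} proved this for the weak transition, which concerns one signal. Oymak and Tropp \cite{OT} proved a general universality law whose failure half requires convexity. The set of null vectors responsible for failure at order $s$ is not convex, even for $p=1$, so these results do not locate the strong transition. At the other end, Ferber, Sah, Sawhney and Zhu \cite{FSSZ} determined when every $k$ columns of a random sign matrix are independent, for $k$ proportional to $n$. This is the case $p=0$, $d=1$, and there sign matrices can be worse than Gaussian ones.

In this paper we answer the question on the whole range $0\le p\le1$. Sign and ternary matrices fail as soon as some $2s$ columns from distinct blocks have a vanishing signed sum. We prove that, to leading order, this is the only way in which they differ from Gaussian matrices.

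Several ideas are borrowed. The Lindeberg method for a soft minimum is used in \cite{OT,MS}. Sorting vectors by a least common denominator is due to Rudelson and Vershynin \cite{RV08}. We also use Maurey's random sparsification, and a quotient property in the spirit of \cite{LPRT,SY}. Our greedy reduction of a residual resembles the encoder for sparse regression codes in \cite{VST}.

Section \ref{sec2} contains notation and lemmas. The main results are stated in Section \ref{sec3} and proved in Section \ref{sec4}. Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

Fix $q\in(0,1]$. A \emph{discrete} matrix has independent entries equal to $\pm q^{-1/2}$ with probability $q/2$ each, and to $0$ otherwise. Up to scaling, $q=1$ and $q=1/3$ are the sign and ternary ensembles of \cite{HLHW}. The letter $G$ denotes a standard Gaussian matrix. Unless specified, $\Phi$ may be discrete or Gaussian, and $\phi$ is the characteristic function of its entries.

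Statements refer to sequences of parameters with $s\to\infty$, and ``w.h.p.'' means with probability tending to one. Constants $c,C$ may depend on quantities fixed earlier. We write $\|\cdot\|=\|\cdot\|_2$ and
\[
L=\log(eM/s),\qquad \nu=n/s.
\]
For a vector $x$, let $\rho_1\ge\rho_2\ge\cdots$ be the numbers $\sqrt s\,\|x[i]\|$ in decreasing order. For $p>0$ put
\[
W(x)=\frac1s\sum_i\rho_i^p,\qquad \Delta_k(x)=\frac1s\Big(\sum_{i\le k}\rho_i^p-\sum_{i>k}\rho_i^p\Big).
\]
Both change by at most $W(z)$ when $z$ is added to $x$. By H\"older's inequality,
\begin{equation}\label{holder}
W(x)\le(k/s)^{1-p/2}\|x\|^p\quad\mbox{for block $k$-sparse $x$.}
\end{equation}
By the usual null space criterion, $\Phi$ fails at order $s$ exactly when $\Delta_s(h)\ge0$ for some nonzero $h\in\ker\Phi$. Success persists when rows are added or $p$ is decreased \cite{GN}, and it requires $n\ge2sd$ when $2s\le M$.

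Suppose $\|\Phi x\|\le B\sqrt n\|x\|$ for all block $s$-sparse $x$, and let $z$ have $\rho_1\le\theta$. Splitting $z$ into consecutive groups of $s$ blocks gives
\begin{equation}\label{shell}
\|\Phi z\|\le B\sqrt n\,\big(\theta+\theta^{1-p}W(z)\big),\qquad \|z\|^2\le\theta^{2-p}W(z).
\end{equation}

We first collect known results. The standard concentration inequalities used below can be found in \cite{BLMa}.

\begin{lemma}\label{known}
\emph{(i)} (Net argument, \cite[Chapter 9]{FR}.) W.h.p., for all $k$ and all block $k$-sparse $x$,
\[
\big|\|\Phi x\|-\sqrt n\|x\|\big|\le C\sqrt{k(d+\log(eM/k))}\,\|x\|.
\]
\emph{(ii)} (\cite{RV09}.) A discrete or Gaussian $a\times b$ matrix with $b\le(1-\gamma)a$ has w.h.p. least singular value at least $c_\gamma\sqrt a$.

\noindent\emph{(iii)} (\cite{LPRT}, \cite[Chapter 11]{FR}.) If $M/n\to\infty$ and $\log M=o(n)$, then w.h.p. the absolute convex hull of $M$ given columns of $\Phi$ contains $c\,(B_\infty^n\cap\sqrt{\log(M/n)}B_2^n)$. For $G$, the intersection with $B_\infty^n$ may be omitted.

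\noindent\emph{(iv)} (\cite{FPRU}, applied to one column per block, together with $n\ge2sd$.) Every matrix succeeding at an order $s\le M/2$ has $n\ge cps(d+L)$.
\end{lemma}

The next lemma turns approximate null vectors into exact ones.

\begin{lemma}\label{correct}
Suppose $L\to\infty$, $0\le\log\nu=o(L)$ and $L\log n=o(n)$. W.h.p., for all $\delta>0$, every $y$ with $\|y\|\le\delta\sqrt n$ and $\|y\|_\infty\le\delta\sqrt{n/L}$ equals $\Phi z$ for some $z$ with
\[
W(z)\le Cp^{-1}(\nu/L)^{1-p/2}\delta^p.
\]
For $G$ the condition on $\|y\|_\infty$ is not needed.
\end{lemma}
\begin{proof}
Since $\log(M/n)\sim L$, Lemma \ref{known}(iii) gives $y=\Phi z_0$ with $\|z_0\|_1\le C\delta\sqrt{n/L}$. Write $z_0/\|z_0\|_1$ as the mean of a random signed coordinate vector, and let $z'$ be $\|z_0\|_1$ times the average of $k=\lceil C'n/L\rceil$ independent copies. With positive probability $\|\Phi(z'-z_0)\|\le C\|z_0\|_1\sqrt{n/k}$ and, for discrete entries, $\|\Phi(z'-z_0)\|_\infty\le C\|z_0\|_1\sqrt{(\log n)/k}$. For large $C'$ the residual $y-\Phi z'$ therefore satisfies the hypotheses with $\delta/2$. Also
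\[
W(z')\le s^{p/2-1}k^{1-p}\|z_0\|_1^p\le C(\nu/L)^{1-p/2}\delta^p.
\]
Iterate, and use $\sum_j2^{-jp}\le C/p$.
\end{proof}

Our comparison principle allows a part $z$ of the vector to have large coordinates.

\begin{lemma}\label{soft}
Fix $\beta,C_1>0$ and let $\zeta\to0$. Let $z$ be supported on a set $J$ of blocks, with $\|z\|\le2$. Let $\mathcal N$ be a nonempty set of at most $e^{C_1n}$ vectors $x$ vanishing on $J$, with $\|x\|\le2$ and $\|x\|_\infty\le\zeta$. Put
\[
F_\Phi=-\frac1{\beta n}\log\sum_{x\in\mathcal N}e^{-\beta\|\Phi(z+x)\|^2}.
\]
Then $\Prob(|F_\Phi-\E F_\Phi|>t)\le2e^{-cnt^2}$ for $0<t\le1$, and $\E F_\Phi-\E F_G\to0$. If $x\in\mathcal N$ is drawn with probability proportional to its term in the sum, then $\|\Phi(z+x)\|_\infty\le\log n$ w.h.p.
\end{lemma}
\begin{proof}
Let $Y_i=(\Phi(z+x))_i$, and let $\langle\cdot\rangle_i$ be the average over $x$ with the weights obtained by deleting row $i$. Adding that row increases $nF_\Phi$ by
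\[
X_i=-\beta^{-1}\log\langle e^{-\beta Y_i^2}\rangle_i\in[0,\langle Y_i^2\rangle_i].
\]
Given the other rows, $\E e^{cX_i}\le2$ by Jensen's inequality. Bernstein's inequality for the martingale exposing the rows gives the first claim.

Now replace the entries outside $J$ by Gaussian ones, one row at a time. For fixed $r$, the moment $\E\langle e^{-\beta Y_i^2}\rangle_i^r$ is an average of terms $\E\prod_{l\le r}e^{-\beta Y_i(x_l)^2}$. By Lindeberg's replacement argument, each term changes by at most $C_r\sum_l\|x_l\|_3^3=O(\zeta)$. The function $\min(-\log u,A)$ is a uniform limit of polynomials on $[0,1]$, and truncation at $A$ costs $O(1/A)$ since $\E X_i^2\le C$. So each $\E X_i$ changes by $o(1)$, uniformly, and hence so does $\E F_\Phi$.

After the replacement, rotation invariance shows that the conditional mean of $F_\Phi$ given $\Phi z$ is a function $\psi$ of $\|\Phi z\|/\sqrt n$ alone. Since $\E\max_{\mathcal N}\|Gx\|\le C\sqrt n$, we have $|\psi(a)-\psi(b)|\le C|a-b|(1+a+b)$. For either ensemble $\|\Phi z\|/\sqrt n-\|z\|\to0$ in $L^2$. This proves the second claim.

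Finally, the weight $e^{-\beta Y_i^2}$ decreases in $|Y_i|$. The probability that the drawn $x$ has $|Y_i|>\log n$ is thus at most $\E\langle{\bf1}(|Y_i|>\log n)\rangle_i\le2e^{-c\log^2n}$. Sum over $i$.
\end{proof}

For $d>0$ and $\lambda\ge0$, let $m=m(d,\lambda)$ be the positive root of
\begin{equation}\label{root}
me^{-\lambda/m}=d+\lambda.
\end{equation}
It is increasing and homogeneous of degree one in $(d,\lambda)$, and $d+\lambda\le m\le d+2\lambda$. The following lemma is the reason why the Gaussian and the arithmetic causes of failure do not reinforce each other.

\begin{lemma}\label{var}
Let $\lambda>0$ and $v\ge0$. Let $u\ge0$ be nondecreasing on $[0,\infty)$, and put $\mathcal H(a)=\lambda u(a)+d\int_0^au$ and $I=\int_0^\infty u(a)e^{-a}da$. Suppose $\mathcal H(a)\ge ma-\lambda$ for $\lambda/m\le a\le v$.

\noindent\emph{(i)} If $v\ge1$, then $I\ge1-2e^{-v}$.\qquad \emph{(ii)} If $\mathcal H(v)\ge mv+\lambda$, then $I\ge1$.
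\end{lemma}
\begin{proof}
Put $a_0=\lambda/m$, so that $e^{a_0}=m/(d+\lambda)\le2$. First let $v\ge a_0$. Integration by parts gives
\[
(d+\lambda)\int_0^vue^{-a}-de^{-v}\int_0^vu\ \ge\int_{a_0}^v\mathcal He^{-a}\ \ge\ me^{-a_0}-(mv-\lambda+m)e^{-v}.
\]
Using $\int_v^\infty ue^{-a}\ge u(v)e^{-v}$ and (\ref{root}), we get
\[
(d+\lambda)(I-1)\ge e^{-v}\big[\mathcal H(v)-mv+\lambda+d\,u(v)-m\big].
\]
The bracket is at least $-m$, which proves (i). In case (ii), $u(v)\ge\mathcal H(v)/(\lambda+dv)\ge1$, so the bracket is at least $2\lambda+d-m\ge0$.

It remains to prove (ii) for $v<a_0$. Since $0\le\int_0^vu\le vu(v)$,
\[
e^vI\ge u(v)+\int_0^vu\ge(\lambda+mv)\min\Big\{\frac1\lambda,\frac{1+v}{\lambda+dv}\Big\}.
\]
The first alternative is $1+v/a_0$. The second is at least $(1+v)(1+v/2)$, because $dv\le\lambda\le m-d$. Both are at least $1+v/\log2\ge e^v$.
\end{proof}

The last two lemmas serve to construct null vectors. Take $k\in\{s,2s\}$ disjoint groups of $Q$ blocks. A \emph{random transversal} selects one block uniformly from each group and fills the selected blocks with i.i.d. symmetric random vectors of norm at most $k^{-1/2}$. The number $J$ of blocks shared by two independent copies $x,x'$ satisfies $\Prob(J\ge j)\le\binom kjQ^{-j}$.

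\begin{lemma}\label{overlap}
If $1\le\nu=o(\log Q)$, then for each fixed $C$, eventually $\E\exp(Cn\langle x,x'\rangle^2)\le3$.
\end{lemma}
\begin{proof}
The inner product is a sum of $J$ independent symmetric terms bounded by $1/k$. Given $J\le ck/\nu$, the expectation is at most $2$ by Hoeffding's lemma. Each value $j>ck/\nu$ contributes at most $(ek/jQ)^je^{C\nu j}\le(C'\nu e^{C\nu}/Q)^j$, and these terms sum to $o(1)$.
\end{proof}

\begin{lemma}\label{step}
Fix $\eta\in(0,1)$. Let $\ell\to\infty$, $n'\asymp n$, $\kappa=2\ell/n'$, $r=\log n$, and let $\chi\to0$ with $\kappa\log^2n=o(\chi)$. Put $\mathcal K=\{\mu\in\R^n:\|\mu\|^2\le2\ell,\ \|\mu\|_r^2\le\chi\}$. For every $\mu\in\mathcal K$ and every orthogonal projection $P$ of rank at most $n'$, a column $\xi$ of $\Phi$ satisfies
\[
(1-\kappa)\mu-\kappa P(\xi-\mu)\in e^{-(1-\eta)\kappa/2}\mathcal K
\]
with probability at least $e^{-(1+o(1))\ell}$, uniformly in $\mu$ and $P$.
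\end{lemma}
\begin{proof}
Tilt the coordinates of $\xi$ exponentially so that its mean is $\mu$. As $\|\mu\|_\infty\to0$, the vector $\zeta=\xi-\mu$ then has independent centered subgaussian coordinates of variance $1+o(1)$. By Chebyshev's inequality and the subgaussian tail bound, w.h.p. under the tilted law the log-likelihood ratio is at most $(1+o(1))\ell$, and
\[
|\langle\mu,P\zeta\rangle|=o(\ell),\qquad\|P\zeta\|^2\le(1+o(1))n',\qquad\|P\zeta\|_r^2\le C\log n.
\]
Let $g$ be the gradient of $\|\cdot\|_r^2$ at $\mu$. The centered variable $X=\langle g,P\zeta\rangle$ satisfies $\E X^4\le C(\E X^2)^2$, so $\Prob(X\ge0)\ge c$. The intersection of all these events has probability at least $e^{-(1+o(1))\ell}$ under the original law.

On it, the new vector has squared $l_2$ norm at most $2\ell(1-\kappa+o(\kappa))$. By the $2$-smoothness of $l_r$, its squared $l_r$ norm is at most $(1-\kappa)^2\chi+(r-1)\kappa^2\|P\zeta\|_r^2\le(1-\kappa)\chi$.
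\end{proof}

\section{Main Results}\label{sec3}

With $m$ as in (\ref{root}), define
\begin{equation}\label{thr}
n_0(s)=s\big(d+m(d,pL)\big),\qquad n_1(s)=\frac{4s\log(eM/s)}{\log s}.
\end{equation}

\begin{theorem}\label{main}
Fix $\gamma>0$. Let $n\to\infty$, and let $M$, $d$ and $p\in[0,1]$ depend on $n$ in any way such that
\[
n\le(1-\gamma)Md,\qquad d+\log M\le n^{1-\gamma}.
\]
Let $s_G$ be a median of $s^*(G,p)$, and let $s_A$ be the largest $s\le M/2$ with $n_1(s)\le n$. Then, for discrete $\Phi$,
\[
\frac{s^*(\Phi,p)}{\min\{s_G,s_A\}}\longrightarrow1\quad\mbox{in probability.}
\]
\end{theorem}

The block RIP gives $s_G\ge cn^\gamma$, and then Lemma \ref{known}(iv) gives $n_1(s_G)\le Cn/(p\log n)$. This yields the following.

\begin{corollary}
If in addition $p\log n\to\infty$, in particular if $p\in(0,1]$ is fixed, then $s^*(\Phi,p)/s_G\to1$ in probability.
\end{corollary}

\begin{remark}
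For $p=d=1$, the number $s^*(\Phi,1)$ is the central neighborliness of the polytope spanned by the columns of $\Phi$ and their negatives. Thus random sign polytopes are asymptotically as neighborly as Gaussian ones, and no more so.
\end{remark}

For small $p$ the threshold is explicit.

\begin{theorem}\label{small}
Fix $\epsilon\in(0,1/2)$. Let $s\to\infty$, $M\ge2s$, $d+\log M\le s^{O(1)}$ and $p\to0$, where $p=0$ is allowed. The following hold w.h.p. at order $s$.

\noindent\emph{(a)} A discrete matrix succeeds if $n\ge(1+\epsilon)\max\{n_0,n_1\}$. A Gaussian matrix succeeds if $n\ge(1+\epsilon)n_0$.

\noindent\emph{(b)} Both fail if $n_1\le n\le(1-\epsilon)n_0$.

\noindent\emph{(c)} If $n\le(1-\epsilon)n_1$, a discrete matrix maps two different block $s$-sparse signals to the same vector.

\noindent Hence discrete matrices have a sharp threshold at $\max\{n_0,n_1\}$ rows.
\end{theorem}

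Since $m(d,\lambda)/\lambda\to1/\Omega$ as $\lambda/d\to\infty$, where $\Omega e^\Omega=1$, we can locate the end of universality.

\begin{corollary}
In Theorem \ref{small}, suppose $p\log s\to\tau\in(0,\infty)$ and $L/(d\log s)\to\infty$. The threshold for discrete matrices is
\[
(1+o(1))\max\{1/\Omega,\,4/\tau\}\;ps\log(M/s).
\]
It agrees with the Gaussian threshold if $\tau>4\Omega$. If $\tau<4\Omega$, Gaussian matrices succeed with only a fraction $\tau/(4\Omega)+o(1)$ of these rows.
\end{corollary}

\begin{remark}
Part (c) defeats every decoder. No other choice of entries in $\{0,\pm1\}$ can change its order for $M\gg s$: distinguishing all sums of $s$ first columns of blocks already requires $(2s+1)^n\ge\binom Ms$.
\end{remark}

\section{The proofs of Main Results}\label{sec4}

\noindent\textbf{Proof of Theorem \ref{small}(a).}
We treat discrete matrices and indicate the Gaussian case at the end.

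\emph{Step 1: reduction.} Fix a small $\tau_0>0$. By monotonicity we may raise $p$ to $\max\{p,\tau_0/\log s\}$. Put $\tau=p\log s$, $\lambda=\max\{pL,\tau_0d/2\}$ and $m=m(d,\lambda)$. Let $\bar\nu$ be the original value of $\max\{n_0,n_1\}/s$. Then $4\lambda/\tau\le\bar\nu$. If $\lambda$ exceeds the original $pL$, then $\lambda\le\tau_0\bar\nu/4$, so $d+m\le2d+2\lambda\le(1+\tau_0)\bar\nu$. After decreasing $\epsilon$ we may thus assume
\begin{equation}\label{red}
\nu\ge(1+2\epsilon)\max\{d+m,\,4\lambda/\tau\},\qquad\tau\ge\tau_0,\qquad\lambda/m\ge c.
\end{equation}
Fix a small $\eta>0$ and a large multiple $A$ of $\eta$. Multiples of $\eta$ are called grid points. By Lemma \ref{known}(i), $\|\Phi x\|\le C\sqrt{n/p}\,\|x\|$ for all $x$ with at most $4e^As$ active blocks.

Suppose $h\in\ker\Phi$, $\|h\|=1$ and $\Delta_s(h)\ge0$. Then $W(h)\le2$. For $a\in\R$ let $S(a)$ be the set of blocks with $\rho_i^p\ge e^{-a}$, let $t(a)=|S(a)|/s$, and let $h^a$ be the restriction of $h$ to $S(a)$. We have $t(a)\le\min\{2e^a,e^{2a/p}\}$. The condition $\Delta_s(h)\ge0$ reads $\int_\R(t-2\min\{t,1\})e^{-a}da\le0$. Negative $a$ contribute at least $-p$, so
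\begin{equation}\label{viol}
\int_0^\infty|t(a)-1|e^{-a}da\le1+p.
\end{equation}
For $\eta\le a\le A$, (\ref{shell}) gives
\begin{equation}\label{approx}
\|h^a\|\ge1/2,\qquad\|\Phi h^a\|\le C\sqrt{n/p}\,e^{-a/p}.
\end{equation}
We derive lower bounds on $H(a)=\lambda t(a)+d\int_0^at$ which hold w.h.p. for all such $h$ at once.

\emph{Step 2: small ball estimate.} Let $\mathcal L=\pi\sqrt q\,\mathbb Z^N$ and
\[
D(x)=\inf\{\theta\ge p^{-2}:\dist(\theta x,\mathcal L)\le1/p\}.
\]
Since $\phi(u)=1-q+q\cos(u/\sqrt q)$, a row $\xi$ and a standard normal variable $g$ satisfy
\[
\E e^{-\langle\xi,x\rangle^2/2\delta^2}=\E\prod_j\phi(gx_j/\delta)\le\E e^{-c\dist(gx/\delta,\mathcal L)^2}.
\]
Let $\delta\ge\max\{1/(pD(x)),e^{-A/p}\}$. The last integrand is at most $e^{-c/p^2}$ when $\delta p^{-2}\le|g|<1/p$, so the expectation is at most $2\delta p^{-2}$. By Markov's inequality,
\begin{equation}\label{ball}
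\Prob(\|\Phi x\|\le\delta\sqrt n)\le(4p^{-2}\delta)^n.
\end{equation}
Call a grid point $a\in[\eta,A]$ \emph{generic} for $h$ if $D(h^a)\ge e^{a/p}/p$.

\emph{Step 3: generic levels.} We claim that
\begin{equation}\label{gen}
H(a+\eta)\ge\nu(a-\eta)\quad\mbox{at every generic $a$.}
\end{equation}
Write $a=j\eta$ and fix the sizes $k_l=|S(l\eta)|$ for $0\le l\le j$, with $k_{-1}=0$. There are $s^{O(1)}$ choices of sizes, and then $\exp(k_jL+O(s))$ choices of the nested sets. On the $l$th layer, which has $k_l-k_{l-1}$ blocks, $h$ has norm at most $Ce^{-(l-1)\eta/p}$. So the possible $h^a$ are covered by cells of diameter $Ce^{-a/p}$, the logarithm of whose number is at most
\begin{equation}\label{count}
k_jL+\frac{d\eta}p\sum_{l=0}^j(k_l-k_{l-1})(j-l+1)+O(sd)\le\frac spH(a+\eta)+O(n).
\end{equation}
In each cell containing a vector with $D\ge e^{a/p}/p$, fix one such vector. If the cell contains $h^a$, this representative satisfies the second bound of (\ref{approx}) with a larger $C$. By (\ref{ball}) this has probability at most $\exp(-(a-o(1))n/p)$. A union bound over the sizes compatible with the failure of (\ref{gen}) gives $\exp(-(\eta-o(1))n/p)$, proving the claim.

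\emph{Step 4: a non-generic level.} Let $a$ be non-generic and $D=D(h^a)$. Let $z$ be a point of $\mathcal L$ nearest to $Dh^a$, so that $\|Dh^a-z\|\le1/p$. Let $v$ be the least grid point with $e^{v/p}\ge2D/(\pi\sqrt{qs})$. Then
\[
v<a,\qquad p\log D\ge v+\tau/2-\eta-o(1).
\]
The vector $z$ vanishes outside $S(v)$, and $|z_i|\le2D|h_i|$ for every coordinate $i$.

If $v\le-\eta$, then $z$ has at most $se^{-2\eta/p}$ active blocks, and Lemma \ref{known}(i) gives $\|\Phi z\|\ge c\sqrt nD$. But (\ref{approx}) and $D\ge p^{-2}$ give $\|\Phi z\|\le D\|\Phi h^a\|+C\sqrt n\,p^{-3/2}=o(\sqrt nD)$. Hence $v\ge0$. We claim that
\begin{equation}\label{arith}
H(v+\eta)\ge\nu(v+\tau/2-2\eta).
\end{equation}
On the $l$th layer $z$ has norm at most $R\sqrt s$, with $R=Ce^{(v-(l-1)\eta)/p}\ge1$. A ball of this radius in dimension $kd$, with $k=O(s)$, holds at most $R^{kd}e^{O(sd)}$ lattice points. So the number of possible $z$ obeys (\ref{count}) with $v$ in place of $a$.

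Group the possible $h^a$ by their support, $z$ and $\lfloor D\rfloor$, and then merge groups that differ only in the support. Two vectors in a merged group differ by a vector with at most $4e^As$ active blocks and norm at most $C/(pD)$. There are at most $e^{(A+1)/p}$ values of $\lfloor D\rfloor$. A fixed representative $x$ of the group containing $h^a$ satisfies $\|\Phi x\|\le C\sqrt n\,p^{-3/2}/D$. By (\ref{ball}) this has probability at most $\exp(-n\log D+o(n/p))$. The union bound gives (\ref{arith}).

\emph{Step 5: contradiction.} If there is a non-generic level, take $v$ from the first one. Otherwise put $v=A$. All grid points in $[\eta,v]$ are generic. Put $\tilde t(a)=t(a+\eta)$, and define $\tilde H$ from $\tilde t$ as $H$ was defined from $t$. Then $\tilde H(a)\ge H(a+\eta)-2\eta\nu$. By (\ref{gen}) and monotonicity, $\tilde H(a)\ge\nu(a-4\eta)$ on $[0,v]$. In the first case also $\tilde H(v)\ge\nu(v+\tau/2-4\eta)$.

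Let $u=(\tilde t-1)_+/(1+\epsilon)$, so that $(1+\epsilon)\mathcal H(a)\ge\tilde H(a)-\lambda-da$. For small $\eta$, (\ref{red}) shows that Lemma \ref{var}(ii) applies in the first case and Lemma \ref{var}(i) in the second. With (\ref{viol}) we get
\[
(1+\epsilon)(1-2e^{-A})\le e^\eta(1+p),
\]
which is false for small $\eta$ and large $A$.

For $G$ the case $p=0$ is immediate. For $p>0$, (\ref{ball}) holds for all $\delta$ whenever $\|x\|\ge1/2$. So every level may be called generic, and neither the increase of $p$ nor the condition involving $n_1$ is needed.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{small}(b).}
Put $\lambda=pL$. We may assume $n=\lfloor(1-\epsilon)n_0\rfloor\ge2sd$. Then $\lambda\ge\epsilon d$, $\nu\asymp\lambda=o(L)$, $L\to\infty$ and $\log n=O(\log s)$. Since $n\ge n_1$, we also have $L/n\le(\log s)/s$.

We build a null vector with $s$ large blocks, followed by blocks for which $\rho_i^p$ is about $w(i/s)$, where
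\[
w(t)=\exp\Big(-\frac\lambda{\nu-d}-\int_1^t\frac{\lambda}{\nu-d\sigma}\,{\rm d}\sigma\Big),\qquad1\le t<\nu/d.
\]
As $\nu-d\le(1-\epsilon)m$, equation (\ref{root}) gives
\begin{equation}\label{tail}
\int_1^{\nu/d}w=\frac{\nu-d}{d+\lambda}e^{-\lambda/(\nu-d)}\le1-\epsilon.
\end{equation}
Fix a small $\omega>0$ and define $T$ by $w(T)=\omega$. Then $T\le C$ and $\nu-dT\ge c\nu$. Next fix $\eta$ much smaller than these constants require, and put $\ell=(1-\eta)L$ and $\delta_0=e^{-\ell/(\nu-d)}$. Since $\nu-d\ge\nu/2\ge2L/\log s$,
\begin{equation}\label{delta}
s^{-(1-\eta)/2}\le\delta_0\le e^{-c/p}.
\end{equation}

\emph{Step 1: the large blocks.} We find a vector $x$ on $s$ blocks, with entries of modulus in $[\frac12,1]/\sqrt{sd}$, such that
\begin{equation}\label{head}
\|\Phi x\|\le2\delta_0\sqrt n,\qquad\|\Phi x\|_\infty\le\delta_0\log n.
\end{equation}
Let $x$ be a random transversal of $s$ groups of $Q=\lceil e^{(1-\eta/2)L}\rceil$ blocks, with i.i.d. entries uniform on $\pm[\frac12,1]/\sqrt{sd}$. For a row $\xi$ put $f_x(\xi)=e^{-\langle\xi,x\rangle^2/2\delta_0^2}$, and let
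\[
Z=\E_x\prod_{i=1}^n\frac{f_x(\xi_i)}{\E f_x},\qquad R(x,x')=\frac{\E f_xf_{x'}}{\E f_x\,\E f_{x'}},
\]
where $\xi_i$ are the rows of $\Phi$. Then $\E Z=1$ and $\E Z^2=\E_{x,x'}R^n$.

We have $\E f_xf_{x'}=\E\prod_j\phi(u_j)$, where $u=(gx+g'x')/\delta_0$ and $g,g'$ are independent standard normal variables. The event $\max\{|g|,|g'|\}>\log s$ is negligible. Off this event $\|u\|_\infty=o(1)$ by (\ref{delta}), so
\[
\prod_j\phi(u_j)=\exp\big(-\|u\|^2/2+O(\|u\|_4^4)\big)\le e^{-\|u\|^2/4}.
\]
If $J\le s/8$, then $\|u\|_4^4\le C\|u\|^4/s$, and the product equals $e^{-\|u\|^2/2}+O(e^{-\|u\|^2/4}/s)$. The same estimate applies to $\E f_x$. Evaluating the Gaussian integrals gives
\[
R\le\exp\big(C/s+C\langle x,x'\rangle^2\big)\ \mbox{ if }J\le s/8,\qquad R\le\frac C{\delta_0+\dist(x',\R x)}\ \mbox{ always.}
\]

By Lemma \ref{overlap}, the range $J\le s/8$ contributes at most $3e^{C\nu}$ to $\E Z^2$. Since $\dist(x',\R x)^2\ge(s-J)/4s$, the range $s/8<J\le(1-\eta/4)s$ contributes at most $C^nQ^{-s/8}=o(1)$.

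For larger $J$, condition on the supports and on $x$. The density bound for the shared coordinates gives $\Prob(\dist(x',\R x)\le t)\le(Ct)^{Jd-1}$. With $\theta=\max\{\delta_0,\sqrt{(s-J)/4s}\}$, the conditional mean of $R^n$ is therefore at most
\[
C^n\theta^{-(n-Jd+1)}\le C^n\delta_0^{-(n-sd+1)}\theta^{-(s-J)d}=e^{(1-\eta+o(1))sL}.
\]
This range has probability at most $2^se^{-(1-3\eta/4)sL}$, so it contributes $o(1)$.

Under the law tilted by $f_x$ we have $\E e^{\langle\xi,x\rangle^2/4\delta_0^2}\le2$, so (\ref{head}) holds w.h.p. when all rows are so tilted. Restricting $Z$ to vectors satisfying (\ref{head}) thus leaves a mean of $1-o(1)$. By the Cauchy--Schwarz inequality, such a vector exists with probability at least $e^{-O(\nu)}=e^{-o(L)}$. We repeat the experiment on $\lceil e^{\eta L/4}\rceil$ disjoint systems of groups. This uses $o(M)$ blocks, and w.h.p. one attempt succeeds.

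\emph{Step 2: singular values.} There is $\theta_0>0$ such that w.h.p. every submatrix $B$ formed by $k\le(T+2\eta)s$ blocks has at least $kd-\eta sd$ singular values $\sigma_i\ge\theta_0\sqrt n/2$. Indeed,
\[
\sum_i\min\{\sigma_i,\theta_0\sqrt n\}=\sum_i\sigma_i-\sum_i(\sigma_i-\theta_0\sqrt n)_+
\]
is a difference of two convex $\sqrt{kd}$-Lipschitz functions of $B$. For fixed $B$ it equals $\theta_0\sqrt n\,kd$ w.h.p., by Lemma \ref{known}(ii). By Talagrand's inequality, or Gaussian concentration, it falls short by $\eta\theta_0\sqrt n\,sd/2$ with probability at most $Ce^{-cnsd}$. There are $e^{O(sL)}$ submatrices, and $L=o(n)$.

\emph{Step 3: the small blocks.} We add blocks in batches of $k'=\lceil\eta s\rceil$, until at least $Ts$ blocks are in use. At the start of batch $l\ge0$ there are $k_l=s+lk'$ blocks. Let $V$ be the span of the left singular vectors of their submatrix with $\sigma_i\ge\theta_0\sqrt n/2$. The projection $P$ onto $V^\perp$ has rank at most $n'=n-k_ld+\eta sd$. We apply Lemma \ref{step} with this $n'$ and $\chi=s^{-1/2}$.

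We keep the image of the current vector in the form $b\mu$ with $\mu\in\mathcal K$. By (\ref{head}) this holds initially with $b=\delta_0\sqrt{2n/\ell}$. In one step, inspect the first columns of unexamined blocks until one, $\xi$, satisfies the conclusion of Lemma \ref{step}. Give it the coefficient $-\kappa b$. Also change the coefficients on the first $k_l$ blocks by the least-norm preimage of $\kappa b(I-P)(\xi-\mu)\in V$. The image becomes
\[
b\big[(1-\kappa)\mu-\kappa P(\xi-\mu)\big],
\]
so the form is kept, with $b$ multiplied by $e^{-(1-\eta)\kappa/2}$. The expected total number of inspected blocks is $O(se^{(1+o(1))\ell})=o(M)$, so w.h.p. the process can be completed.

Write $b=\delta_l\sqrt{2n/\ell}$ at the start of batch $l$. Then $\delta_{l+1}=\delta_l\exp(-(1-\eta)k'\ell/n')$, and hence
\[
\delta_l^p=w(k_l/s)+O(\eta).
\]
Let $c_j=\kappa b_j$ be the moduli of the new coefficients in this batch. Summing geometric series gives $\sum c_j^2\le C\delta_l^2$ and $\sum c_j\|\mu_j\|\le C\delta_l\sqrt n$. By Lemma \ref{known}(i), $\|\sum c_j(\xi_j-\mu_j)\|\le C\delta_l\sqrt{n/p}$. Since $V$ is fixed during the batch, the whole batch changes the vector by at most $C\delta_l/\sqrt p$ in norm.

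\emph{Step 4: conclusion.} The first $s$ blocks are changed by $o(1)$ in norm, by (\ref{delta}). All but $o(s)$ of them keep $\rho_i\ge1/4$, so they contribute $1-o(1)$ to $W$. By (\ref{holder}), the blocks added in batch $l$ contribute at most $(1+o(1))\eta\delta_l^p$. By (\ref{tail}) these contributions total at most $1-\epsilon+O(\eta)$.

Lemma \ref{correct} removes the final image at a cost of at most $C_\epsilon(\omega+O(\eta))$ in $W$, because $\nu/L\asymp p$. Here $C_\epsilon$ does not depend on $\omega$ or $\eta$. With $\omega$ and then $\eta$ small, we obtain a null vector with $\Delta_s>0$.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{small}(c).}
We may assume $n\ge2s$, so that $L\ge\frac12\log s$ and $\nu=o(L)$. Let $x$ be a random transversal of $k=2s$ groups of $Q=\lceil e^{(1-\epsilon/2)L}\rceil$ blocks, with first coordinate $\pm k^{-1/2}$ and other coordinates zero in each selected block. Put $\pi_0=\Prob(\langle\xi,x\rangle=0)$. As $k$ is even, $\pi_0\asymp k^{-1/2}$. Let
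\[
Z=\pi_0^{-n}\Prob_x(\Phi x=0),\qquad R=\pi_0^{-2}\Prob(\langle\xi,x\rangle=\langle\xi,x'\rangle=0),
\]
so that $\E Z=1$ and $\E Z^2=\E R^n$.

By Fourier inversion, the joint probability is the average of $\prod_j\phi(\sqrt{qk}(\theta x_j+\theta'x_j'))$ over $[-\pi,\pi]^2$, or over $[-\pi/2,\pi/2]^2$ if $q=1$. If $J\le k/2$, the unshared columns bound the integrand by $e^{-ck(\theta^2+\theta'^2)}$. Taylor expansion at the origin, here and for $\pi_0$, gives $R=(1+O(1/k))(1-\langle x,x'\rangle^2)^{-1/2}$. By Lemma \ref{overlap} this range contributes $e^{O(\nu)}$.

In general, conditioning on the entries in the support of $x$ gives $R\le C\sqrt{k/(k-J+1)}$. So $k/2<J\le(1-\epsilon/4)k$ contributes at most $C^nQ^{-k/2}=o(1)$. Larger $J$ contribute at most $C^nk^{n/2}e^{-(1-3\epsilon/4)kL}=o(1)$, because $s^{n/2}\le e^{(1-\epsilon)kL}$.

Thus $\Prob(Z>0)\ge e^{-o(L)}$. Repetition on $\lceil e^{\epsilon L/4}\rceil$ disjoint systems of groups gives w.h.p. a null vector with $2s$ active blocks. It is a difference of two block $s$-sparse signals.\qed

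\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}
By passing to subsequences, we may assume that $p\to0$ or that $p\ge p_0>0$.

\emph{The case $p\to0$.} Let $\hat s$ be the largest $s\le M/2$ with $\max\{n_0(s),n_1(s)\}\le n$. Then $cn^\gamma\le\hat s\le(1-\gamma)M/2$. For large $s\le M/2$, both $n_0(s)/s^{1/3}$ and $n_1(s)/s^{1/3}$ increase with $s$. Theorem \ref{small} therefore gives $s^*(\Phi,p)/\hat s\to1$ in probability, and $\min\{s_G,s_A\}\ge(1-o(1))\hat s$.

If $s_A\ge(1+2\epsilon)\hat s$, then $s=\lceil(1+\epsilon)\hat s\rceil$ satisfies $n_1(s)\le n\le(1-c\epsilon)n_0(s)$, and part (b) gives $s_G\le s$. Hence $\min\{s_G,s_A\}\sim\hat s$.

\emph{The case $p\ge p_0$.} Let $k_0$ be the largest $k\le M$ with $k(d+\log(eM/k))\le n$. The block RIP criterion of \cite{EM} and Lemma \ref{known}(i),(iv) give $s^*\asymp k_0\to\infty$ w.h.p. for each ensemble. In particular $s_G\le s_A$ eventually.

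Fix a small $\epsilon>0$. Let $s\asymp k_0$ with $s\le M/2+1$, and put $s'=\lceil(1+\epsilon)s\rceil$. Note that $n\asymp s(d+L)$. Define
\[
\Theta_k(\Phi)=\max\{\Delta_k(h)/W(h):0\ne h\in\ker\Phi\},
\]
so that failure at order $k$ means $\Theta_k\ge0$. We prove two claims, valid along any subsequence and for any two of our ensembles $\Phi,\Phi'$.

\begin{itemize}
\item[(A)] Let $k\in\{s,s'\}$ and $|\vartheta|\le1/2$. If $\Prob(\Theta_k(\Phi)\ge\vartheta)\ge c$, then for each fixed $\alpha\in(0,1/2)$, w.h.p. $\Theta_k(\Phi')\ge\vartheta-\alpha$.
\item[(B)] There is $\alpha\in(0,1/2)$ such that w.h.p. $\Theta_s(G)\ge-\alpha$ implies $\Theta_{s'}(G)\ge\alpha$.
\end{itemize}

Apply (A), (B) and (A) in turn. If $\Phi$ fails at order $s$ with probability bounded below, then $\Phi'$ fails at order $s'$ w.h.p. Taking the first matrix Gaussian and $s=\lfloor s_G\rfloor+1$ gives the upper bound in the theorem. Taking the second Gaussian and $s=\lfloor(1-2\epsilon)s_G\rfloor$ gives the lower bound, by contradiction.

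Both claims use the following two facts, which hold w.h.p.

First, every unit null vector has $W(h)\ge c_0$. Indeed, if $W(h)\le\theta^2$ for a small constant $\theta$, then at most $\theta s$ blocks have $\rho_i>\theta$. Their image has norm at least $\sqrt n/4$ by Lemma \ref{known}(i), while the image of the rest has norm $O(\theta\sqrt n)$ by (\ref{shell}).

Second, for each fixed $\delta>0$,
\begin{equation}\label{fix}
\|y\|\le\delta\sqrt n,\quad\|y\|_\infty\le\log n\quad\Longrightarrow\quad y=\Phi z\ \mbox{ with }\ W(z)\le C_0\delta^p,
\end{equation}
where $C_0$ is independent of $\delta$, and the $l_\infty$ condition is not needed for $G$. On a subsequence with $L/d\to\infty$ this is Lemma \ref{correct}. On a subsequence with $L=O(d)$, apply Lemma \ref{known}(ii) to the transpose of the first $\lceil n/((1-\gamma)d)\rceil=O(s)$ blocks, and use (\ref{holder}).

\emph{Proof of (A).} Put $\Gamma=\Delta_k-(\vartheta-\alpha)W$. Adding $z$ to a vector changes $\Gamma$ by at most $2W(z)$. A unit null vector $h$ with $\Delta_k(h)\ge\vartheta W(h)$ has $W(h)\le8$ and $\Gamma(h)\ge c_0\alpha$. Fix $\delta\in(0,1/3)$ with $C_0(3\delta)^{p_0}<c_0\alpha/10$.

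Outside the $k$ largest blocks, independently multiply each block with $0<\rho_i<\theta$ by $\theta/\rho_i$ with probability $\rho_i/\theta$, and by zero otherwise. The result $\bar h$ has mean $h$. The part of $W$ outside those $k$ blocks does not increase in mean, and its variance is $O(1/s)$. Moreover $\E\|\bar h-h\|^2\le C\theta$ and $\E\|\Phi\bar h\|^2\le Cn\theta$. For a small constant $\theta$, some outcome is block $Ks$-sparse with $K$ constant and satisfies
\[
\|\bar h\|\le2,\qquad\|\Phi\bar h\|\le\delta\sqrt n,\qquad\Gamma(\bar h)\ge c_0\alpha-o(1).
\]

Split $\bar h=z+x$, where $z$ consists of the $j=\lfloor\sqrt s\rfloor$ largest blocks, forming a set $J$. By (\ref{holder}), $W(z)=o(1)$. So $x$ lies in the set of block $Ks$-sparse vectors vanishing on $J$ with
\[
\|x\|\le2,\qquad\|x\|_\infty\le2/\sqrt j,\qquad\Gamma(x)\ge c_0\alpha/2.
\]
Let $\mathcal N_J$ be a $c\delta$-net of this set, of size at most $e^{C_1n}$. Discretize $z$ at the same scale, which leaves $e^{o(n)}$ pairs $(J,z)$. Define $F_\Phi(J,z)$ as in Lemma \ref{soft}, with $\beta=C_1/\delta^2$.

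With probability bounded below, some pair has $F_\Phi(J,z)\le4\delta^2$. By concentration and a union bound, some deterministic pair has $\E F_\Phi(J,z)\le5\delta^2$. By Lemma \ref{soft}, $F_{\Phi'}(J,z)\le7\delta^2$ w.h.p. On this event the vectors with $\|\Phi'(z+x)\|>3\delta\sqrt n$ carry at most a fraction $e^{-C_1n}$ of the sum. The last part of Lemma \ref{soft} now gives $x\in\mathcal N_J$ with
\[
\|\Phi'(z+x)\|\le3\delta\sqrt n,\qquad\|\Phi'(z+x)\|_\infty\le\log n.
\]
Correcting it by (\ref{fix}) produces a null vector of $\Phi'$ with $\Gamma>0$.

\emph{Proof of (B).} We choose small constants in the order $c_1,t,\theta,\alpha$. For multiples $b\le5$ of $\theta$, put
\[
f_b(y)=\min\{\|y+Gz\|:\rho_1(z)\le\theta,\ W(z)\le b\}.
\]
By (\ref{shell}) this is a $\sqrt{5\theta}$-Lipschitz function of $G$, and its mean depends on $y$ only through $\|y\|$. It deviates from its mean by $\theta^{1/4}\sqrt n$ with probability at most $2e^{-n/(10\sqrt\theta)}$. A net of size $(C\theta^{-1/4})^n$ then shows that w.h.p.
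\begin{equation}\label{round}
|f_b(y)-f_b(y')|\le6\theta^{1/4}\sqrt n\quad\mbox{whenever }\|y\|=\|y'\|\le C\sqrt n.
\end{equation}

Let $h$ be a unit null vector with $\Delta_s(h)\ge-\alpha W(h)$, so that $W(h)\le4$. Put $s''=\lfloor(1+\epsilon/2)s\rfloor$. If $\rho_{s''}\ge\theta$, then $\Delta_{s'}(h)\ge\epsilon\theta/2-4\alpha$, which suffices.

Otherwise write $h=x+z$, with $x$ consisting of the $s''$ largest blocks, and put $y=Gx$. Then $W(x)\ge c_0/4$ and $W(x)-W(z)\ge-4\alpha$. If $\|y\|\le c_1\sqrt n$, correcting $x$ by (\ref{fix}) gives $\Theta_{s'}(G)\ge1/3$.

If $\|y\|>c_1\sqrt n$, take a vector $e$ of norm $t$, spread evenly over $s'-s''$ further blocks, with its sign chosen so that $\langle Ge,y\rangle\le0$. Then
\[
W(e)\ge\epsilon t/3,\qquad a:=\|y+Ge\|/\|y\|\le1+Ct^2.
\]
We have $f_b(y)=0$ for some $b\le W(z)+\theta$. By (\ref{round}) there is $z'$ with $W(z')\le b$ and $\|G(x+e+az')\|\le C\theta^{1/4}\sqrt n$. Correction by (\ref{fix}) gives a null vector with $W\le C$ and
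\[
\Delta_{s'}\ge\epsilon t/3-Ct^2-4\alpha-C\theta^{p_0/4}\ge\epsilon t/6.
\]
This proves (B), and with it the theorem.\qed

\section{Conclusion}\label{sec5}

For uniform recovery by mixed $l_2/l_p$ minimization, random sign and ternary matrices match Gaussian matrices until the number of rows falls to $4s\log(eM/s)/\log s$. Below that level no decoder can recover all block $s$-sparse signals from them. For $p\to0$ the threshold is the maximum of the two explicit numbers in (\ref{thr}), which shows how far it is useful to decrease $p$. These results concern global minimizers and noiseless data. Whether the same law governs the stability constants under noise, and which part of the range efficient algorithms can reach, are not settled here.

\begin{thebibliography}{99}\small

\bibitem{EM} Y. C. Eldar, M. Mishali, Robust recovery of signals from a structured union of subspaces, IEEE Trans. Inf. Theory 55 (2009) 5302--5316.

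\bibitem{CS} R. Chartrand, V. Staneva, Restricted isometry properties and nonconvex compressive sensing, Inverse Probl. 24 (2008) 035020.

\bibitem{WWX} Y. Wang, J. Wang, Z. Xu, Restricted $p$-isometry properties of nonconvex block-sparse compressed sensing, Signal Process. 104 (2014) 188--196.

\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut, T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, J. Complexity 26 (2010) 629--640.

\bibitem{WXT} M. Wang, W. Xu, A. Tang, On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$, arXiv:1011.5936.

\bibitem{Sto} M. Stojnic, Block-length dependent thresholds in block-sparse compressed sensing, arXiv:0907.3679.

\bibitem{HLHW} J. Huang, X. Liu, J. Hou, J. Wang, The high-order block RIP for non-convex block-sparse compressed sensing, arXiv:2006.06344.

\bibitem{DT} D. Donoho, J. Tanner, Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing, Phil. Trans. R. Soc. A 367 (2009) 4273--4293.

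\bibitem{BLM} M. Bayati, M. Lelarge, A. Montanari, Universality in polytope phase transitions and message passing algorithms, Ann. Appl. Probab. 25 (2015) 753--822.

\bibitem{OT} S. Oymak, J. A. Tropp, Universality laws for randomized dimension reduction, with applications, Inf. Inference 7 (2018) 337--446.

\bibitem{FSSZ} A. Ferber, A. Sah, M. Sawhney, Y. Zhu, Sparse recovery properties of discrete random matrices, Combin. Probab. Comput. 32 (2023) 316--325.

\bibitem{MS} A. Montanari, B. Saeed, Universality of empirical risk minimization, Conference on Learning Theory, 2022.

\bibitem{RV08} M. Rudelson, R. Vershynin, The Littlewood--Offord problem and invertibility of random matrices, Adv. Math. 218 (2008) 600--633.

\bibitem{LPRT} A. E. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, Smallest singular value of random matrices and geometry of random polytopes, Adv. Math. 195 (2005) 491--523.

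\bibitem{SY} R. Saab, \"O. Y\i lmaz, Sparse recovery by non-convex optimization -- instance optimality, Appl. Comput. Harmon. Anal. 29 (2010) 30--48.

\bibitem{VST} R. Venkataramanan, T. Sarkar, S. Tatikonda, Lossy compression via sparse linear regression: computationally efficient encoding and decoding, IEEE Trans. Inf. Theory 60 (2014) 3265--3278.

\bibitem{GN} R. Gribonval, M. Nielsen, Highly sparse representations from dictionaries are unique and independent of the sparseness measure, Appl. Comput. Harmon. Anal. 22 (2007) 335--355.

\bibitem{BLMa} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

\bibitem{FR} S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, 2013.

\bibitem{RV09} M. Rudelson, R. Vershynin, Smallest singular value of a random rectangular matrix, Comm. Pure Appl. Math. 62 (2009) 1707--1739.

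\end{thebibliography}
\end{document}
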